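\documentclass[11pt,letterpaper]{article}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Poi}{Poi}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gtr}{g_{\mathrm{tr}}}

\title{Making Any Policy Imitable from Third-Person Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Offline third-person imitation can be impossible when the expert's Markov chain has symmetries. We show that in every MDP, an arbitrarily small stationary change to the demonstrated policy removes this obstruction, and we determine the resulting sample complexity in the number of states $n$. It is $\tilde\Theta(n)$ if both demonstrator and learner know the source dynamics, $\tilde\Theta(n^{5/3})$ if only the demonstrator does, and $\tilde\Theta(n^3)$ if only the learner does. If neither does, no amount of data suffices.
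\end{abstract}

\section{Introduction}

In the offline third-person imitation problem of \citet{zweig}, a learner knows a Markov Decision Process (MDP) and an expert policy. It watches the expert act in a copy of the MDP whose states have been renamed, sees no actions, and must produce a policy for the copy. Zweig and Bruna solve this problem when the expert's Markov chain is \emph{friendly}, a spectral condition that excludes symmetry. Some condition is needed, since states that look alike in the chain may call for different actions.

However, the chain depends on the policy as well as the environment, and demonstrations are often recorded by someone who wants to be imitated. We therefore ask: \emph{can a slight change to the demonstrated policy always make it imitable, and how long must the learner then watch?}

We let the demonstrator replace the expert by any stationary policy within total variation $\sigma$ at each state, and leave the observations as they were. The answer to the first question is yes. The answer to the second depends on who knows the source dynamics, as summarized in Table~\ref{tab:main}:
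\begin{itemize}
\item If \textbf{both} know them, $\tilde O(n)$ transitions suffice (Theorem~\ref{thm:both}). Up to logarithms, this is the dependence on $n$ of behavior cloning with visible actions.
\item If \textbf{only the demonstrator} knows them, $\tilde O(n^{5/3})$ transitions suffice (Theorem~\ref{thm:dem}). The learner needs no knowledge of the MDP or the expert, and sees fewer transitions than the transition matrix has entries.
\item If \textbf{only the learner} knows them, a random perturbation works with $\tilde O(n^3)$ transitions (Theorem~\ref{thm:learn}). This is a smoothed analysis of the original problem.
\end{itemize}
Each exponent is optimal over all demonstrators and learners (Theorem~\ref{thm:lower}).

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
& Informed learner & Uninformed learner\\
\midrule
Informed demonstrator & $\tilde\Theta(n)$ & $\tilde\Theta(n^{5/3})$\\
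Uninformed demonstrator & $\tilde\Theta(n^3)$ & impossible\\
No perturbation & impossible & impossible\\
\bottomrule
\end{tabular}
\caption{Worst-case number of transitions for a deterministic expert with two actions, at fixed horizon, accuracy, confidence and budget $\sigma$. With $K\le n/5$ actions, the first row becomes $\tilde\Theta(nK^2)$ and $\tilde\Theta(n^{5/3}K^{2/3}+nK^2)$.}
\label{tab:main}
\end{table}

\paragraph{A Motivating Example:}
A game starts in one of $N$ rooms. In each room, one of two keys opens the exit and the other springs a trap. The expert always exits. If the rooms are redrawn beyond recognition, recordings of the expert are useless, because every room is followed by the exit.

Now let the expert press the wrong key one time in a hundred, but only in rooms where the left key is correct. A few hundred visits to a room then reveal its key. If instead each room receives a random error rate, known to the learner, then $N$ rates must be told apart, which takes about $N^2$ visits per room.

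A general MDP has no recognizable exit. The effect of an action may be spread thinly over all the states, each of which has been renamed. The demonstrator needs a signal that survives renaming and that it can move in any environment.

\paragraph{Summary of Contributions:}
We prove all the entries of Table~\ref{tab:main}, with no assumption on spectra or symmetries. The signal is the entropy of the next state. The main tool for the upper bounds is a finite-sample form of Pinsker's inequality, which shows that plug-in entropy can carry a message long before it estimates the true entropy. The main difficulty in the lower bounds is that an informed demonstrator may correlate its policy with the entire MDP. We show that sparse observations reveal too little of the MDP for this to help.

\section{Setup}

\subsection{Preliminaries}

The source MDP is $\mathcal M=\{S,A,P,p_0\}$, with $n=|S|\ge2$, discount $\gamma$ and horizon $H=1/(1-\gamma)$. The target is the same MDP transported to a set $\hat S$ by an unknown bijection $\pi_*:\hat S\to S$. A stationary policy $\psi$, reset with probability $1-\gamma$ at each step, induces the chain
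\[
M_\psi(s,\cdot)=(1-\gamma)p_0+\gamma\sum_a\psi(a|s)P(\cdot|s,a).
\]
Its stationary distribution is the discounted occupancy $\mu_\psi$. We write $h^2(p,q)=\sum_j(\sqrt{p_j}-\sqrt{q_j})^2$. Recall that $\TV\le h$ and that $h^2$ is subadditive on product measures. Logarithms are natural, and $\tilde O$ hides factors polylogarithmic in all parameters.

\begin{definition}[Control]
The \emph{control} at $s$ is $\kappa(s)=\gamma\max_{a,a'}\TV(P(\cdot|s,a),P(\cdot|s,a'))$. We fix a maximizing pair $a_s,a_s'$. For a threshold $\kappa\in(0,1]$, let $S_\kappa=\{s:\kappa(s)\ge\kappa\}$.
\end{definition}

Let $\phi$ be the expert and $\eta\in(0,1)$ a tolerance. A \emph{repertoire} is a public list of action distributions $c_0,\dots,c_{K-1}$ such that every state has a \emph{label} $w(s)$ with $\TV(\phi(\cdot|s),c_{w(s)})\le\eta$. For deterministic experts, take the $K=|A|$ point masses. For arbitrary experts, take an $\eta$-net of the simplex on $A$, whose size does not depend on $n$.

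\subsection{Knowledge Settings}

The demonstrator chooses a stationary policy $\psi$ on $S$ with
\[
\max_s\TV(\psi(\cdot|s),\phi(\cdot|s))\le\sigma .
\]
The learner observes $X_0,\dots,X_m\in\hat S$, where $(\pi_*(X_i))_i$ is the chain $M_\psi$ started from $p_0$. Actions and resets are not marked. The learner then outputs a policy $\hat\phi$ on $\hat S$. Neither party knows $\pi_*$.

\paragraph{Demonstrator:} An \emph{informed} demonstrator knows $\mathcal M$ and $\phi$. An \emph{uninformed} one chooses $\psi$, possibly at random, from $\phi$ alone.

\paragraph{Learner:} An \emph{informed} learner knows $\mathcal M$, $\phi$ and $\psi$, so it faces the offline problem of \citet{zweig} for the policy $\psi$. An \emph{uninformed} learner knows only $\hat S$, $A$, the repertoire and the numerical parameters of the protocol.

\subsection{Imitation Objective}

In analyzing a policy on $\hat S$, we pull it back to $S$ through $\pi_*$. Let $g(\phi,\hat\phi)$ be the total variation distance between the state-action occupancies, which is the loss of \citet{zweig}. Let $\gtr(\phi,\hat\phi)$ be the total variation distance between the transition occupancies $\mu_\phi(s)M_\phi(s,s')$ and $\mu_{\hat\phi}(s)M_{\hat\phi}(s,s')$. Data processing gives $\gtr\le g$.

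If actions have no effect on transitions, the recording is independent of the policy and $g$ cannot be bounded in general. So we bound $g$ when states have some control, and $\gtr$ in every MDP. Both bounds follow from one property. Call $\hat\phi$ \emph{accurate} if
\[
\sum_{s\in S_\kappa}\mu_\psi(s)\TV(\phi(\cdot|s),\hat\phi(\cdot|s))\le3\eta .
\]

\begin{proposition}\label{prop:loss}
If $\sigma\le\eta$ and $\hat\phi$ is accurate, then
\[
g(\phi,\hat\phi)\le10H\eta+2H\mu_\psi(S\setminus S_\kappa),\qquad
\gtr(\phi,\hat\phi)\le10H\eta+2H\kappa .
\]
\end{proposition}
\begin{proof}
For a policy $\psi'$, put $d(s)=\TV(\psi(\cdot|s),\psi'(\cdot|s))$. Coupling the actions shows that row $s$ of $M_\psi$ and of $M_{\psi'}$ differ by at most $\kappa(s)d(s)$ in total variation. We have
\[
\mu_\psi-\mu_{\psi'}=\mu_\psi(M_\psi-M_{\psi'})+(\mu_\psi-\mu_{\psi'})M_{\psi'},
\]
and $M_{\psi'}$ contracts zero-sum vectors by $\gamma$ in $\ell_1$. Hence $\TV(\mu_\psi,\mu_{\psi'})\le H\sum_s\mu_\psi(s)\kappa(s)d(s)$. Adding the error of the conditional distributions gives
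\[
g(\psi,\psi')\le2H\sum_s\mu_\psi(s)d(s),\qquad
\gtr(\psi,\psi')\le2H\sum_s\mu_\psi(s)\kappa(s)d(s).
\]
For $\psi'=\phi$, both sums are at most $\eta$. For $\psi'=\hat\phi$, the states of $S_\kappa$ contribute at most $4\eta$, and the rest contribute at most $\mu_\psi(S\setminus S_\kappa)$ and $\kappa$ respectively. The triangle inequality finishes the proof.
\end{proof}

Thus $\eta=\kappa=\epsilon/(12H)$ gives $\gtr\le\epsilon$ in every MDP. When $\min_s\kappa(s)>0$, taking this minimum as $\kappa$ gives $g\le\epsilon$. The condition $\sigma\le\eta$ is no restriction, since a demonstrator need not spend its whole budget.

\section{Related Work}

Third-person imitation was introduced by \citet{stadie}, and \citet{kim} study the alignment of MDPs across domains. The closest result to ours is the offline theorem of \citet{zweig}. We use their model and their device of discarding states of low occupancy. Their bound is polynomial in inverse singular value gaps, and there are MDPs on which it is vacuous for every policy (Section~\ref{sec:counter}). Guarantees for first-person imitation from observation \citep{sun,kidambi} let the learner interact with the environment, which ours cannot do. With visible actions, the minimax dependence on $n$ is linear \citep{rajaraman}.

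Helpful demonstrators appear in work on legible motion \citep{dragan} and machine teaching \citep{walsh,brown}. An MDP can also be used as a communication channel, with a receiver that sees actions \citep{sokota} or only states \citep{wu,chengunduz}. The encoders in the last two papers depend on the history, and both ends use the same names for the states. Our encoder is a stationary policy, and the names are scrambled. Random perturbation is known to make graph isomorphism easy \citep{anastos}, in the spirit of smoothed analysis \citep{spielman}. There every edge may be perturbed, whereas a policy may have only one direction in which to move each row of the chain.

We borrow several tools. Encoding a message in a lattice coset is quantization index modulation \citep{chenwornell}. The concentration of plug-in entropy is due to \citet{antos}, and \citet{paninski} studies its mean through Bernstein polynomials. Our analysis of maximum likelihood is the standard Hellinger argument \citep[e.g.][]{zhang}. Hiding the collisions of light elements among those of heavy ones is the source of the exponent $2/3$ in closeness testing \citep{batu,valiant}, and Appendix~\ref{app} adapts that idea.

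\section{Imitation with a Helpful Demonstrator}

Throughout this section, $\sigma,\delta,t\in(0,1)$, $\tau=(\sigma\kappa)^2$ and $I_t=\{s:\mu_\psi(s)\ge t\}$. Note that $\mu_\psi(S\setminus I_{\eta/n})\le\eta$.

\subsection{Entropy along a Segment}

Changing the policy at a state moves one row of the chain along a segment. Entropy is invariant under renaming, and its strong concavity prevents it from being nearly constant on a segment. We need the same property at finite sample size.

\begin{definition}[Sampled entropy]
For $k\ge2$, let $\Ent_k(p)$ be the expected entropy of the empirical distribution of $k$ independent draws from $p$. Let $\Ent_\infty(p)$ be the entropy of $p$.
\end{definition}

\begin{lemma}\label{lem:pinsker}
Let $p$ and $p+v$ be distributions, where $v$ has at most $B$ nonzero entries. For $2\le k\le\infty$, the function $f(u)=\Ent_k(p+uv)$ satisfies
\[
-f''(u)\ge\frac{\|v\|_1^2}{1+B/(k-1)},\qquad 0<u<1 .
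\]
\end{lemma}
\begin{proof}
Let $k<\infty$, $F(i)=i\log i$ and $G(x)=\frac1k\E F(\Bin(k,x))$, so that $\Ent_k(p)=\log k-\sum_jG(p_j)$. With $Y\sim\Bin(k-2,x)$, differentiating twice gives
\[
G''(x)=(k-1)\,\E[F(Y+2)-2F(Y+1)+F(Y)]
=(k-1)\,\E\int_0^1\!\!\int_0^1\frac{dy\,dz}{Y+y+z}.
\]
By Jensen's inequality,
\[
G''(x)\ge\frac{k-1}{(k-2)x+1}\ge\frac1{x+1/(k-1)} .
\]
Therefore
\[
-f''(u)\ge\sum_{j:v_j\ne0}\frac{v_j^2}{p_j+uv_j+1/(k-1)} .
\]
For $k=\infty$ this holds with equality. The denominators sum to at most $1+B/(k-1)$, so Cauchy--Schwarz gives the claim.
\end{proof}

Strong concavity lets an informed demonstrator steer the entropy, and lets an uninformed one spread it out.

\begin{lemma}\label{lem:concave}
Let $f$ be continuous on $[0,1]$, with $f''\le-\alpha<0$ on $(0,1)$.
\begin{enumerate}[(a)]
\item $f(1/2)-\min\{f(0),f(1)\}\ge\alpha/8$.
\item If $U$ is uniform on $[0,1]$ and $W\subset\mathbb R$ has Lebesgue measure at most $\ell>0$, then $\Pr(f(U)\in W)\le4\sqrt{\ell/\alpha}$.
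\end{enumerate}
\end{lemma}
\begin{proof}
Concavity of $f(u)+\alpha(u-1/2)^2/2$ gives (a). For (b), let $u^*$ maximize $f$. On each side of $u^*$, $f$ is monotone and $|f'(u)|\ge\alpha|u-u^*|$. Treating $|U-u^*|\le y$ separately and changing variables on the two remaining intervals bounds the probability by $2y+2\ell/(\alpha y)$. Take $y=\sqrt{\ell/\alpha}$.
\end{proof}

\subsection{Entropy from a Trajectory}

Let $N_s$ count the times $i<m$ with $\pi_*(X_i)=s$. Resets cut the trajectory into independent, identically distributed episodes. Let $\chi(s)$ be the probability that an episode visits $s$. The expected number of visits per episode is $H\mu_\psi(s)$. Given that there is a visit, the expected number lies between $1$ and $H$. Hence
\begin{equation}\label{eq:hit}
\mu_\psi(s)\le\chi(s)\le H\mu_\psi(s).
\end{equation}

\begin{lemma}\label{lem:cover}
Let $L\ge8\log(4n/\delta)/t$ be an integer and let $m\ge2HL$. With probability at least $1-\delta/2$, every $s\in I_t$ has $N_s\ge L\mu_\psi(s)/2$.
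\end{lemma}
\begin{proof}
The number of resets is $\Bin(m,1/H)$. By the Chernoff bound, the first $L$ episodes are completed except with probability $e^{-L/4}\le\delta/4$. By \eqref{eq:hit} and the same bound, fewer than $L\mu_\psi(s)/2$ of the first $L$ episodes visit a given $s\in I_t$ with probability at most $e^{-Lt/8}\le\delta/(4n)$. Take a union bound.
\end{proof}

When $N_s\ge k$, let $\hat e(s)$ be the entropy of the empirical distribution of the first $k$ successors of $s$. The learner can compute this number for each target state without knowing $\pi_*$.

\begin{lemma}\label{lem:plugin}
Let $k\ge2$ and $\Delta\in(0,1]$ satisfy
\begin{equation}\label{eq:k}
k\Delta^2\ge2\log^2(ek)\log(4n/\delta),
\end{equation}
and let $m\ge10Hk/t$. With probability at least $1-\delta$, every $s\in I_t$ has $N_s\ge k$ and $|\hat e(s)-\Ent_k(M_\psi(s,\cdot))|<\Delta/2$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:cover} with $L=\lceil4k/t\rceil$ gives the first assertion with probability $1-\delta/2$. For the second, generate the chain by giving each state an infinite stack of independent draws from its row, and popping the stack at each visit. Consider the empirical entropy of the top $k$ entries of a stack. Changing one entry changes it by at most $\log(ek)/k$, because the increments of $i\log i$ on $\{0,\dots,k\}$ lie in $[0,\log(ek)]$. By McDiarmid's inequality, it deviates from its mean by $\Delta/2$ or more with probability at most $2\exp(-k\Delta^2/(2\log^2(ek)))\le\delta/(2n)$. Take a union bound over the stacks.
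\end{proof}

\subsection{When Only the Demonstrator Is Informed}

Let $B\le n$ be a public bound on the number of nonzero entries of $P(\cdot|s,a_s)-P(\cdot|s,a'_s)$. The choice $B=n$ is always valid. For $u\in[0,1]$, define the action distribution
\[
\psi_{s,u}=(1-\sigma)\phi(\cdot|s)+\sigma\big(u\mathbf 1_{a_s}+(1-u)\mathbf 1_{a'_s}\big),
\]
where $\mathbf 1_a$ is a point mass. Let $p_{s,u}$ be the row of the chain that it produces.

\begin{algorithm}[h]
\DontPrintSemicolon
\textbf{Public:} the repertoire, $k$, and $\Delta=\dfrac{\tau}{2K(1+B/(k-1))}$\;
\BlankLine
\textbf{Demonstrator:} start from $\psi=\phi$\;
\For{$s\in S_\kappa$}{
find $u\in[0,1]$ with $\Ent_k(p_{s,u})\in\Delta\cdot(w(s)+K\mathbb Z)$\;
$\psi(\cdot|s)\gets\psi_{s,u}$\;
}
\BlankLine
\textbf{Learner:} start from any $\hat\phi$\;
\For{$\hat s\in\hat S$ with at least $k$ recorded successors}{
$\hat w\gets$ the nearest integer to $\hat e(\hat s)/\Delta$, reduced modulo $K$\;
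$\hat\phi(\cdot|\hat s)\gets c_{\hat w}$\;
}
\caption{Entropy Modulation}\label{alg}
\end{algorithm}

\begin{theorem}\label{thm:dem}
There is a value
\[
k=\tilde O\big(K^2/\tau^2+(BK/\tau)^{2/3}\big)
\]
such that, if $m\ge10Hk/t$, Algorithm~\ref{alg} recovers the label of every state of $S_\kappa\cap I_t$ with probability at least $1-\delta$. In particular, in every MDP, the output is accurate with this probability for
\[
m=\tilde O\left(\frac H\eta\left(\frac{n^{5/3}K^{2/3}}{\tau^{2/3}}+\frac{nK^2}{\tau^2}\right)\right).
\]
\end{theorem}
\begin{proof}
Let $s\in S_\kappa$. Then $p_{s,u}=p_{s,0}+uv$ with $\|v\|_1=2\sigma\kappa(s)$, so $\|v\|_1^2\ge4\tau$. By Lemmas~\ref{lem:pinsker} and~\ref{lem:concave}(a), the range of $u\mapsto\Ent_k(p_{s,u})$ is an interval of length at least $K\Delta$. So the required $u$ exists.

Write $\Lambda=\log^2(ek)\log(4n/\delta)$. Since $(1+B/(k-1))^2\le2+8B^2/k^2$, condition \eqref{eq:k} holds once
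\[
k\ge32K^2\Lambda/\tau^2\qquad\text{and}\qquad k^3\ge128B^2K^2\Lambda/\tau^2 .
\]
This gives the stated $k$. On the event of Lemma~\ref{lem:plugin}, rounding returns $w(s)$ for all $s\in S_\kappa\cap I_t$. For the last claim, take $t=\eta/n$ and $B=n$.
\end{proof}

The learner runs in nearly linear time. The demonstrator can find $u$ by bisection on an explicit polynomial of degree at most $k$, starting from the interval given by Lemma~\ref{lem:concave}(a). Solving only to precision $\Delta/4$ affects the constants.

For $B=n$ and fixed $K$ and $\tau$, each row is sampled about $n^{2/3}$ times, whereas estimating its entropy takes order $n/\log n$ samples \citep{valiants}. The statistic $\hat e(s)$ may therefore be badly biased. This does no harm, because the demonstrator knows the bias and places the biased mean on the lattice. If each action has boundedly many outcomes, as in a gridworld, then $B=O(1)$ and the algorithm needs only $\tilde O(n)$ transitions.

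\subsection{When Both Are Informed}

With $\tilde O(n)$ transitions in a dense MDP, a typical state may never repeat a successor, and then $\hat e$ carries no information. An informed learner can instead fit a single permutation to all the rows, and read the entropies from the fitted chain. The permutation need not be correct.

\begin{lemma}\label{lem:lip}
For distributions on $n$ points, $|\Ent_\infty(p)-\Ent_\infty(q)|\le3(2+\log n)\,h(p,q)$.
\end{lemma}
\begin{proof}
Consider $-\sum_jx_j^2\log x_j^2$ on the segment from $\sqrt p$ to $\sqrt q$. With $y_j=x_j^2$, we have $\sum_jy_j\le1$, and the squared norm of the gradient is $4\sum_jy_j(1+\log y_j)^2$. Terms with $y_j\ge e^{-3}/n$ contribute at most $(2+\log n)^2$ to the sum. The others contribute at most $e^{-3}(2+\log n)^2$, since $y(1+\log y)^2$ increases on $(0,e^{-3}]$. So the gradient has norm at most $3(2+\log n)$.
\end{proof}

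\begin{theorem}\label{thm:both}
Let the demonstrator run Algorithm~\ref{alg} with $k=\infty$, so that $\Delta=\tau/(2K)$. In every MDP, an informed learner can output an accurate policy with probability at least $1-\delta$ from
\[
m=\tilde O\left(\frac{HnK^2}{\eta\tau^2}\right)
\]
transitions.
\end{theorem}
\begin{proof}
For a bijection $\pi:\hat S\to S$, let $M^\pi(\hat s,\hat s')=M_\psi(\pi(\hat s),\pi(\hat s'))$. The learner finds a bijection $\hat\pi$ maximizing $\prod_{i<m}M^\pi(X_i,X_{i+1})$. It decodes every state as in Algorithm~\ref{alg}, using $\Ent_\infty(M^{\hat\pi}(\hat s,\cdot))$ in place of $\hat e(\hat s)$.

For the analysis, identify $\hat S$ with $S$ through $\pi_*$, and put $h_\pi(s)=h(M^\pi(s,\cdot),M_\psi(s,\cdot))$. In the product
\[
W_\pi=\prod_{i<m}\sqrt{\frac{M^\pi(X_i,X_{i+1})}{M_\psi(X_i,X_{i+1})}}\;e^{h_\pi(X_i)^2/2},
\]
factor $i$ has conditional mean $(1-h_\pi(X_i)^2/2)e^{h_\pi(X_i)^2/2}\le1$ given $X_0,\dots,X_i$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$ we have $W_\pi\le2\,n!/\delta$ for all $\pi$. The likelihood ratio of $\hat\pi$ is at least one, so
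\begin{equation}\label{eq:mle}
\sum_sN_s\,h_{\hat\pi}(s)^2\le2\log(2\,n!/\delta).
\end{equation}
Let $D\subseteq S_\kappa\cap I_{\eta/n}$ consist of the wrongly decoded states. At each of them the fitted entropy is off by at least $\Delta/2$, so $h_{\hat\pi}(s)\ge\Delta/(6(2+\log n))$ by Lemma~\ref{lem:lip}. Apply Lemma~\ref{lem:cover} with $t=\eta/n$ and
\[
L=\left\lceil\frac{144(2+\log n)^2\log(2\,n!/\delta)}{\eta\Delta^2}+\frac{8n\log(4n/\delta)}\eta\right\rceil .
\]
Substituting $N_s\ge L\mu_\psi(s)/2$ into \eqref{eq:mle} gives $\mu_\psi(D)\le\eta$. The states outside $I_{\eta/n}$ and the repertoire each add at most $\eta$ to the error.
\end{proof}

This theorem concerns samples only. We do not claim that $\hat\pi$ can be computed efficiently.

\subsection{When Only the Learner Is Informed}

An uninformed demonstrator cannot aim for a lattice point, but it can make the entropies of different states distinct. Let
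\begin{equation}\label{eq:smooth}
\psi(\cdot|s)=(1-\sigma)\phi(\cdot|s)+\sigma\xi_s,
\end{equation}
where the $\xi_s$ are independent and uniform on the simplex over $A$. The learner computes $e(s)=\Ent_k(M_\psi(s,\cdot))$ for each source state. It matches each target state $\hat s$ having $k$ successors to the $s$ whose $e(s)$ is nearest to $\hat e(\hat s)$, and plays $\phi(\cdot|s)$ there. This takes polynomial time and needs no repertoire.

\begin{theorem}\label{thm:learn}
In every MDP, for
\[
m=\tilde O\left(\frac{H^5|A|^4\,n^3}{\tau^2\eta^5\delta^4}\right),
\]
the following holds with probability at least $1-\delta$ over \eqref{eq:smooth} and the trajectory. The states of $S_\kappa$ that are not correctly matched have $\mu_\psi$-mass at most $2\eta$. In particular, the output is accurate.
\end{theorem}
\begin{proof}
Set
\[
\Delta=\frac\tau n\left(\frac{\eta\delta}{8H|A|}\right)^2,
\]
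and choose $k=\tilde O(\Delta^{-2})$, with $k>n$, satisfying \eqref{eq:k} for confidence $\delta/2$. Call $s\in S_\kappa$ \emph{crowded} if $|e(s)-e(s')|\le\Delta$ for some $s'\ne s$.

Fix $s\in S_\kappa$ and condition on all $\xi_{s'}$ with $s'\neq s$. Then $s$ is crowded exactly when $e(s)$ lies in a fixed set of measure at most $2n\Delta$. Put $r=\xi_s(a_s)+\xi_s(a'_s)$ and $U=\xi_s(a_s)/r$. The variable $U$ is uniform and independent of the other coordinates of $\xi_s$. Also $\E[1/r]=|A|-1$, since $r\sim\mathrm{Beta}(2,|A|-2)$, with $r=1$ when $|A|=2$.

Given the other coordinates, varying $U$ moves row $s$ along a segment of $\ell_1$-length $2r\sigma\kappa(s)$. Since $k>n$, Lemma~\ref{lem:pinsker} gives concavity parameter $\alpha=2r^2\tau$. By Lemma~\ref{lem:concave}(b),
\[
\Pr\big(s\text{ is crowded}\mid(\xi_{s'})_{s'\ne s}\big)\le4|A|\sqrt{n\Delta/\tau}=\frac{\eta\delta}{2H}.
\]
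The occupancy $\mu_\psi(s)$ may depend on $\xi_s$, but the hitting probability $\chi(s)$ does not. Using both sides of \eqref{eq:hit},
\[
\E\,\mu_\psi(\text{crowded states})\le\sum_{s\in S_\kappa}\E\big[\chi(s)\mathbf 1\{s\text{ is crowded}\}\big]
\le\frac{\eta\delta}{2H}\,\E\sum_s\chi(s)\le\frac{\eta\delta}2 .
\]
So the crowded states have mass at most $\eta$ with probability at least $1-\delta/2$.

Now condition on $\psi$ and apply Lemma~\ref{lem:plugin} with $t=\eta/n$ and confidence $\delta/2$. On its event, every uncrowded state of $S_\kappa\cap I_t$ is matched correctly. The number of transitions required is $10Hnk/\eta$.
\end{proof}

\section{Lower Bounds}

The lower bounds hold for the smaller loss $\gtr$, in MDPs where every state has constant control. They allow any budget, including $\sigma=1$, and they allow the two parties to share randomness.

\begin{theorem}\label{thm:lower}
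There are universal constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $2\le K\le n/5$. Suppose that a demonstrator and a learner achieve $\gtr(\phi,\hat\phi)\le10^{-4}$ with probability at least $1/10$ from $m$ transitions, on every instance with $n$ states, $K$ actions, $\gamma=1/2$, $\min_s\kappa(s)\ge1/8$ and a deterministic expert. Then:
\begin{enumerate}[(a)]
\item The demonstrator does not always choose $\psi=\phi$.
\item $m\ge cnK^2$.
\item If $K=2$ and the demonstrator is uninformed, then $m\ge cn^3$.
\item If $K=2$, the two parties are not both uninformed.
\item If the learner is uninformed, then $m\ge cn^{5/3}K^{2/3}/\log n$.
\end{enumerate}
\end{theorem}

\subsection{Confusable States}

All the counterexamples follow one template. Let $N=2\lfloor(n-2)/4\rfloor$, and let $p_0$ be uniform on a set $S_0=\{1,\dots,N\}$ of \emph{rooms}. The actions are $0,\dots,K-1$, and the expert plays $w(s)=s\bmod K$ in room $s$. This action draws the next state from a distribution $q_s^+$, and every other action draws it from $q_s^-$. Both distributions are supported outside $S_0$, and $\TV(q_s^+,q_s^-)\ge1/4$. The remaining states include $z_+$ and $z_-$. At every state outside $S_0$, the expert plays action $0$, which leads to $z_+$, and all other actions lead to $z_-$.

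We take $\hat S=S$ as a set, and let $\pi_*$ be a uniformly random permutation of the rooms. It suffices to bound the probability of success on average over the instance, conditionally on the random seeds of the two parties. The policy $\psi$ affects the trajectory only through the probabilities $x_s$ of departing from the expert's action.

\paragraph{From loss to labels:}
Let $\hat w(s)$ be a most likely action of $\hat\phi$ in room $s$. Each room has occupancy $1/(2N)$ under every policy. A room with $\hat w(s)\ne w(s)$ therefore contributes at least $\frac1{2N}\cdot\gamma\cdot\frac12\cdot\frac14=\frac1{32N}$ to $\gtr$. So success implies the event
\[
G=\{\hat w\text{ is wrong in at most }N/200\text{ rooms}\}.
\]

\paragraph{From a trajectory to lists:}
In the \emph{$k$-experiment}, each room $s$ produces a list $Y_s$ of $\Poi(k)$ independent draws from $(1-x_s)q_s^++x_sq_s^-$. The learner receives each list under the name $\pi_*^{-1}(s)$, together with the vector $x$. Randomly interleaving the lists gives $\Poi(kN)$ independent pairs, each consisting of a uniform room and a successor. One pair and the vector $x$ suffice to simulate an episode. So if
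\begin{equation}\label{eq:poisson}
m+1\le kN/2,
\end{equation}
the learner can simulate the whole trajectory, except with probability $e^{-kN/8}$. This is $o(1)$ in all our applications. It remains to show that $G$ is unlikely in the $k$-experiment.

\begin{lemma}\label{lem:pairs}
Suppose the lists $Y_s\sim Q_s$ are independent of one another and of $\pi_*$. Call two rooms \emph{confusable} if $w(s)\ne w(s')$ and $\TV(Q_s,Q_{s'})\le1/3$. If there are $J\ge N/20$ disjoint confusable pairs, then every learner has $\Pr(G)\le e^{-N/700}$.
\end{lemma}
\begin{proof}
For each pair, write $Q_s$ and $Q_{s'}$ as mixtures giving weight $2/3$ to a common distribution. Call the pair \emph{blank} if both lists come from the common part. Pairs are blank independently with probability $4/9$. Condition on the component from which each list is drawn, and on $\pi_*$ up to swaps within blank pairs. These swaps are independent fair coins, independent of the data. Whatever the learner guesses, at least one orientation of each blank pair makes it err. So the number of errors stochastically dominates $\Bin(J,2/9)$. By Hoeffding's inequality, it is at most $J/10$ with probability at most $e^{-2J(11/90)^2}\le e^{-N/700}$.
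\end{proof}

\begin{lemma}\label{lem:pigeon}
Let $2\le K\le N/2$, and partition the rooms into at most $K/2$ classes. There are at least $N/8$ disjoint pairs of rooms with the same class and different labels.
\end{lemma}
\begin{proof}
Take a maximal family of such pairs. Within a class, all unpaired rooms have the same label. So at most $(K/2)\lceil N/K\rceil\le3N/4$ rooms are unpaired.
\end{proof}

\subsection{Lower Bound Counterexamples}\label{sec:counter}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)--(d)]
In these parts, $q_s^\pm$ are supported on $\{z_+,z_-\}$. Let $Q^y$ be the law of a list whose entries equal $z_-$ with probability $y$. The two counts are sufficient statistics and are independent Poisson variables. Since $h^2(\Poi(a),\Poi(b))\le(\sqrt a-\sqrt b)^2$,
\begin{equation}\label{eq:hell}
h^2(Q^y,Q^{y'})\le k\Big[(\sqrt y-\sqrt{y'})^2+(\sqrt{1-y}-\sqrt{1-y'})^2\Big].
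\end{equation}

(a) Take $q_s^\pm=\mathbf 1_{z_\pm}$. If $\psi=\phi$, all the lists have the same law, however large $k$ is. Apply Lemma~\ref{lem:pigeon} with one class, and then Lemma~\ref{lem:pairs}.

(b) In the same MDP, write $x_s=\sin^2\omega_s$ with $\omega_s\in[0,\pi/2]$. Then \eqref{eq:hell} gives $h(Q_s,Q_{s'})\le\sqrt k\,|\omega_s-\omega_{s'}|$. Cut $[0,\pi/2]$ into $\lfloor K/2\rfloor$ intervals of length at most $5/K$, and take $k=K^2/225$. Rooms in the same interval with different labels are confusable, so Lemmas~\ref{lem:pigeon} and~\ref{lem:pairs} apply. Success therefore requires \eqref{eq:poisson} to fail.

(c) Draw $\beta_s$ independently and uniformly from $[0,3/4]$, and set $q_s^+(z_-)=\beta_s$ and $q_s^-(z_-)=\beta_s+1/4$. Since the demonstrator is uninformed, $x$ is independent of $\beta$, and we condition on it. The numbers $y_s=\beta_s+x_s/4$ are then independent. Each is uniform on an interval of length $3/4$ containing $[1/4,3/4]$.

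Cut $[1/4,3/4]$ into $N/2$ cells of length $1/N$. Each label has $N/2$ rooms, so a given cell receives both labels with probability at least $(1-e^{-1/2})^2>0.15$. Changing one $y_s$ changes the number of such cells by at most one. By McDiarmid's inequality, there are at least $N/20$ of them with probability $1-o(1)$.

Condition on such a $\beta$, which the learner may know. Within a cell, \eqref{eq:hell} is at most $2k/N^2$. For $k=N^2/18$, Lemma~\ref{lem:pairs} applies, and success again requires \eqref{eq:poisson} to fail.

(d) Use the random MDP of (c). The learner now does not see $\beta$, so let $Q_s$ be the average of $Q^{y_s}$ over $\beta_s$. The lists remain independent. The laws of $y_s$ and $y_{s'}$ are uniform on intervals of length $3/4$ that are shifted by at most $1/4$. Hence $\TV(Q_s,Q_{s'})\le1/3$ for all rooms and every $k$, and Lemma~\ref{lem:pairs} applies.
\end{proof}

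Part (e) is proved in Appendix~\ref{app}. We draw dense random rows for which no fixed perturbation is readable from far fewer than $(nK)^{2/3}$ samples per room. We then show that choosing the perturbation after seeing the rows gains little.

The MDP of part (b) also shows that perturbation cannot simply make a chain friendly. Under every policy, its rows lie in the span of $p_0$, $\mathbf 1_{z_+}$ and $\mathbf 1_{z_-}$. Every rescaled principal submatrix on five or more states thus has a repeated zero singular value. The offline theorem of \citet{zweig} then requires an occupancy threshold $t>1/(2N)$, where its error bound $2tn/(1-\gamma)^2$ exceeds one. Algorithm~\ref{alg} solves the same MDP with $B=2$, and hence with $\tilde O(nK^2)$ transitions.

\section{Conclusion and Future Work}

Symmetry obstructs offline third-person imitation only when the demonstration must follow the expert exactly, or when nobody knows the dynamics. Otherwise a small stationary perturbation suffices in every MDP, and the optimal exponent of $n$ is $1$, $5/3$ or $3$. When only one party can be given the dynamics, it is better to give them to the demonstrator.

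We have not optimized the dependence on the budget, horizon, accuracy or confidence. The main open question is computational. On dense MDPs, our linear-sample learner searches over permutations, while our efficient learner uses $\tilde O(n^{5/3})$ transitions and ignores the source. We do not know whether a polynomial-time learner can use the source to improve this exponent.

\begin{thebibliography}{99}\small
\bibitem[Anastos et al.(2024)]{anastos} M. Anastos, M. Kwan and B. Moore. Smoothed analysis for graph isomorphism. arXiv:2410.06095, 2024.
\bibitem[Antos and Kontoyiannis(2001)]{antos} A. Antos and I. Kontoyiannis. Convergence properties of functional estimates for discrete distributions. \emph{Random Structures \& Algorithms}, 2001.
\bibitem[Batu et al.(2000)]{batu} T. Batu, L. Fortnow, R. Rubinfeld, W. D. Smith and P. White. Testing that distributions are close. \emph{FOCS}, 2000.
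\bibitem[Brown and Niekum(2019)]{brown} D. S. Brown and S. Niekum. Machine teaching for inverse reinforcement learning: Algorithms and applications. \emph{AAAI}, 2019.
\bibitem[Chen and Wornell(2001)]{chenwornell} B. Chen and G. W. Wornell. Quantization index modulation: A class of provably good methods for digital watermarking and information embedding. \emph{IEEE Trans. Inf. Theory}, 2001.
\bibitem[Chen and G\"und\"uz(2026)]{chengunduz} G. Chen and D. G\"und\"uz. Embedding information in policy randomness: Distribution-preserving implicit communication in MDPs. arXiv:2610.15976, 2026.
\bibitem[Chung et al.(1986)]{chung} F. R. K. Chung, R. L. Graham, P. Frankl and J. B. Shearer. Some intersection theorems for ordered sets and graphs. \emph{J. Combin. Theory Ser. A}, 1986.
\bibitem[Dragan et al.(2013)]{dragan} A. D. Dragan, K. C. T. Lee and S. S. Srinivasa. Legibility and predictability of robot motion. \emph{HRI}, 2013.
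\bibitem[Kidambi et al.(2021)]{kidambi} R. Kidambi, J. Chang and W. Sun. MobILE: Model-based imitation learning from observation alone. \emph{NeurIPS}, 2021.
\bibitem[Kim et al.(2020)]{kim} K. Kim, Y. Gu, J. Song, S. Zhao and S. Ermon. Domain adaptive imitation learning. \emph{ICML}, 2020.
\bibitem[Paninski(2003)]{paninski} L. Paninski. Estimation of entropy and mutual information. \emph{Neural Computation}, 2003.
\bibitem[Rajaraman et al.(2020)]{rajaraman} N. Rajaraman, L. F. Yang, J. Jiao and K. Ramchandran. Toward the fundamental limits of imitation learning. \emph{NeurIPS}, 2020.
\bibitem[Sokota et al.(2022)]{sokota} S. Sokota, C. Schroeder de Witt, M. Igl, L. Zintgraf, P. Torr, M. Strohmeier, J. Z. Kolter, S. Whiteson and J. Foerster. Communicating via Markov decision processes. \emph{ICML}, 2022.
\bibitem[Spielman and Teng(2004)]{spielman} D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. \emph{J. ACM}, 2004.
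\bibitem[Stadie et al.(2017)]{stadie} B. C. Stadie, P. Abbeel and I. Sutskever. Third-person imitation learning. \emph{ICLR}, 2017.
\bibitem[Sun et al.(2019)]{sun} W. Sun, A. Vemula, B. Boots and J. A. Bagnell. Provably efficient imitation learning from observation alone. \emph{ICML}, 2019.
\bibitem[Valiant and Valiant(2011)]{valiants} G. Valiant and P. Valiant. Estimating the unseen: An $n/\log n$-sample estimator for entropy and support size, shown optimal via new CLTs. \emph{STOC}, 2011.
\bibitem[Valiant(2011)]{valiant} P. Valiant. Testing symmetric properties of distributions. \emph{SIAM J. Comput.}, 2011.
\bibitem[Walsh and Goschin(2012)]{walsh} T. J. Walsh and S. Goschin. Dynamic teaching in sequential decision making environments. \emph{UAI}, 2012.
\bibitem[Wu et al.(2025)]{wu} H. Wu, G. Chen and D. G\"und\"uz. Actions speak louder than words: Rate-reward trade-off in Markov decision processes. arXiv:2502.03335, 2025.
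\bibitem[Zhang(2006)]{zhang} T. Zhang. From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. \emph{Ann. Statist.}, 2006.
\bibitem[Zweig and Bruna(2020)]{zweig} A. Zweig and J. Bruna. Provably efficient third-person imitation from offline observation. arXiv:2002.12446, 2020.
\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:lower}(e)}\label{app}

If $K>\sqrt N$, part (e) follows from part (b). So assume $K\le\sqrt N$. Let $d$ be the least even integer with $d\ge(N/K^2)^{1/3}$, and set
\[
b=\lfloor N/d\rfloor,\qquad\theta=10^{-6}/\log n,\qquad k=\theta b .
\]
Since $d\le3(N/K^2)^{1/3}$, we have $b\ge(NK)^{2/3}/6$. It therefore suffices to rule out success under \eqref{eq:poisson}.

Choose disjoint blocks $C_1,\dots,C_b$ of $d$ states each, outside $S_0\cup\{z_+,z_-\}$. For each room $s$ and block $j$, draw a pair $Z_{sj}=(D_{sj},\zeta_{sj})$. Here $D_{sj}$ is a $\mathrm{Dirichlet}(1/d,\dots,1/d)$ distribution on $C_j$, and $\zeta_{sj}$ is uniform among the vectors in $\{\pm1\}^{C_j}$ that sum to zero. All these draws are independent, and we write $\nu$ for the law of $Z=(Z_{sj})$. Define
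\[
q_s^\pm(y)=\frac1b\left(\frac{D_{sj}(y)}2+\frac{1\pm\zeta_{sj}(y)}{2d}\right),\qquad y\in C_j .
\]
Every block has mass $1/b$, and $\TV(q_s^+,q_s^-)=1/2$. So this is an instance of the template. In the $k$-experiment, the numbers of draws from room $s$ that land in block $j$ are independent $\Poi(\theta)$ variables, whatever $Z$ and $x$ are.

We first treat a perturbation chosen before $Z$ is drawn.

\begin{lemma}\label{lem:block}
For $x\in[0,1]$, let $Q_x$ be the law of $Y_s$ when $x_s=x$ and $Z\sim\nu$. For a universal constant $C$,
\[
h^2(Q_x,Q_{x'})\le C\,b\,\theta^2(x-x')^2/d^2 .
\]
\end{lemma}
\begin{proof}
The list is a uniformly random interleaving of $b$ independent sublists, one for each block. Put $\lambda=1-2x$ and $\lambda'=1-2x'$. Given that a sublist has length $\ell$, its law on $[d]^\ell$ is
\[
F_\lambda^\ell(y)=\E\prod_{i=1}^\ell\left(\frac{D(y_i)}2+\frac1{2d}+\frac{\lambda\zeta(y_i)}{2d}\right).
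\]
This law is invariant under permutations of $[d]$. In particular, it does not depend on $\lambda$ when $\ell\le1$.

\emph{Step 1: the $\ell_1$ distance.} For $r\ge1$, let
\[
\rho_r=d^{-r}\sum_{y\in[d]^r}\Big|\E\prod_{i=1}^r\zeta(y_i)\Big| .
\]
We claim $\rho_r\le r^2/d$. We have $\rho_1=0$, and the claim is trivial if $r\ge2$ and $r>d/2$. Suppose $r\le d/2$. At most a fraction $\binom r2/d$ of the sequences contain a repetition. For the others,
\[
\big|\E[\zeta(y_r)\mid\zeta(y_1),\dots,\zeta(y_{r-1})]\big|=\frac{|\sum_{i<r}\zeta(y_i)|}{d-r+1}\le\frac{2(r-1)}d .
\]
Since $\binom r2+2(r-1)\le r^2$, the claim follows.

Expand $F^\ell_\lambda$ according to the set of indices at which the term containing $\zeta$ is chosen. The vector $D/2+1/(2d)$ is a probability distribution independent of $\zeta$. Using $|\lambda^r-\lambda'^r|\le r|\lambda-\lambda'|$ and $r^32^{-r}\le4$ for integers $r\ge1$, we obtain
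\begin{equation}\label{eq:l1}
\|F_\lambda^\ell-F_{\lambda'}^\ell\|_1\le\sum_{r=1}^\ell\binom\ell r2^{-r}|\lambda^r-\lambda'^r|\rho_r\le\frac{2^{\ell+2}|\lambda-\lambda'|}d .
\end{equation}

\emph{Step 2: the Hellinger distance.} The \emph{pattern} of $y$ is the partition of $[\ell]$ that records which entries are equal. By invariance, $F^\ell_\lambda$ is uniform given the pattern, so both distances can be computed on patterns. With probability $2^{-\ell}$, all the draws come from the component $D$. Given this, the moments of the Dirichlet distribution show that a pattern with $r\le d$ parts, of sizes $\ell_1,\dots,\ell_r$, has probability
\[
\frac{d(d-1)\cdots(d-r+1)}{\ell!}\prod_{i=1}^r\prod_{j=0}^{\ell_i-1}\Big(\frac1d+j\Big)
\ge\frac1{\ell!}\prod_{i=0}^{r-1}\Big(1-\frac id\Big)\ge\frac{r!}{r^r\,\ell!}\ge\frac{e^{-\ell}}{\ell!}.
\]
So every possible pattern has probability at least $(2e)^{-\ell}/\ell!$, for every $\lambda$. The inequality $h^2(p,q)\le\|p-q\|_1^2/\min_ip_i$ and \eqref{eq:l1} give
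\[
h^2(F_\lambda^\ell,F_{\lambda'}^\ell)\le16\,(8e)^\ell\,\ell!\,(\lambda-\lambda')^2/d^2 .
\]
Average over $\ell\sim\Poi(\theta)$, noting that only $\ell\ge2$ contributes and that $8e\theta\le1/2$. One sublist then has squared Hellinger distance at most $32(8e\theta)^2(\lambda-\lambda')^2/d^2$. Subadditivity over the $b$ blocks completes the proof.
\end{proof}

To handle perturbations that depend on $Z$, we use the relative entropy form of Shearer's inequality \citep{chung}.

\begin{lemma}\label{lem:shearer}
Let $\nu$ be a product measure on finitely many coordinates, and let $\nu'$ be any probability measure on the same space. Let $T$ be a random set containing each coordinate with probability at most $\theta$. Then the marginals on $T$ satisfy $\E\KL(\nu'_T\|\nu_T)\le\theta\KL(\nu'\|\nu)$.
\end{lemma}
\begin{proof}
Order the coordinates, and let $a_i=\E_{\nu'}\KL(\nu'(Z_i\in\cdot\mid Z_{<i})\|\nu_i)$. The chain rule gives $\sum_ia_i=\KL(\nu'\|\nu)$. By convexity, conditioning on fewer of the earlier coordinates cannot increase $a_i$. Hence $\KL(\nu'_T\|\nu_T)\le\sum_{i\in T}a_i$. Take expectations.
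\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(e)]
Assume \eqref{eq:poisson}, so that $m\le n^2$. With the random seeds fixed, the demonstrator's vector of departure probabilities is a function of $Z$. Round each of its $n$ entries to a multiple of $n^{-3}$, and call the result $V(Z)$. Rounding changes the law of the trajectory by at most $mn^{-3}=o(1)$ in total variation, for every $Z$ and $\pi_*$. The variable $V$ takes at most $(n^3+1)^n$ values, so its entropy is at most $4n\log n$.

Fix a value $x$ with $\nu(V=x)>0$. Let $\mathbb P_x$ be the joint law of $\pi_*$ and the lists in the $k$-experiment with perturbation $x$, when $Z\sim\nu$. Let $\mathbb P_x'$ be the corresponding law when $Z\sim\nu'=\nu(\,\cdot\mid V=x)$. Because the learner is uninformed, it applies the same rule to the lists in both cases.

Under $\mathbb P_x$, the lists are independent with laws $Q_{x_s}$. Cut $[0,1]$ into $\lfloor K/2\rfloor$ intervals of length at most $3/K$. If $x_s$ and $x_{s'}$ lie in the same interval, then for large $n$, Lemma~\ref{lem:block} gives
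\[
h^2(Q_{x_s},Q_{x_{s'}})\le\frac{9C\theta^2N}{K^2d^3}\le9C\theta^2\le\frac19 .
\]
By Lemmas~\ref{lem:pigeon} and~\ref{lem:pairs}, $\mathbb P_x(G)\le e^{-N/700}$.

To compare the two laws, first generate $\pi_*$ and the number of draws for each pair $(s,j)$. These are independent of $Z$. Given them, the lists depend on $Z$ only through the set $T$ of pairs that receive a draw. Each pair belongs to $T$ with probability at most $\theta$. Data processing and Lemma~\ref{lem:shearer} give
\[
\KL(\mathbb P'_x\|\mathbb P_x)\le\E\KL(\nu'_T\|\nu_T)\le\theta\log\frac1{\nu(V=x)} .
\]
On the other hand, data processing applied to the event $G$ gives
\[
\KL(\mathbb P_x'\|\mathbb P_x)\ge\mathbb P_x'(G)\log\frac1{\mathbb P_x(G)}-\log2\ge\frac N{700}\,\mathbb P'_x(G)-\log2 .
\]
Average over $x$, and use $n\le3N$. In the $k$-experiment with the rounded demonstrator,
\[
\Pr(G)=\sum_x\nu(V=x)\,\mathbb P'_x(G)\le\frac{700\,(4\theta n\log n+\log2)}N\le0.01+o(1).
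\]
The rounding and the simulation of the trajectory add $o(1)$. So for large $n$, the average probability of success is below $1/10$, and the protocol fails on some instance.
\end{proof}

\end{document}
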